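\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{An Elementary Consistency Proof for Robust Penalized Estimators in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized MT-estimators for generalized linear models (GLMs) minimize a bounded, non-convex loss plus a penalty over an unbounded parameter space. Valdora and Agostinelli proved their strong consistency by combining Vapnik--Chervonenkis theory with an analysis of the risk at infinity. We give a short, self-contained proof that needs only the strong law of large numbers, bounded convergence and one compactness argument. The observations that cause difficulty at infinity lie on a hyperplane, where they pose the same problem in one dimension less, so an induction disposes of them. The proof requires nothing of the covariates beyond identifiability, which makes the theorem strictly more general. As a complement, we derive the limit distribution from a strong convexity inequality.
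\end{abstract}

\section{Introduction}
\label{sec:introduction}
Bounded loss functions protect regression estimators from outliers. For GLMs, \citet{VY14} proposed applying such a loss after stabilizing the variance of the response, and called the resulting procedures MT-estimators. \citet{VA23} added a penalty, possibly chosen from the data. The basic result on the penalized estimators is their Theorem 1, which gives strong consistency for a fixed number of covariates. Their theorems on rates, variable selection and limit distributions all start from a consistent estimator.

Boundedness of the loss is also the main obstacle to consistency, since the objective function need not grow as the parameter diverges. The proof in \citet{VA23} follows the scheme of \citet{BBC22} for logistic regression and rests on six lemmas. One gives Fisher consistency. Another bounds the Vapnik--Chervonenkis (VC) index of the class of losses, so that a uniform law of large numbers can be invoked. The remaining four go back to \citet{VY14} and concern the behavior of the risk along rays. They show that the risk at infinity exceeds its minimum by a margin $\tau>0$, uniformly in the direction, and that this excess survives small changes of direction. In the last step, the effect of the covariates orthogonal to the ray is bounded by their probability, so every hyperplane is required to have probability less than $\tau$.

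A second route is to show first that the estimator stays in a compact set and then to apply the theorem of \citet{Huber67}. It is taken for regression M-estimators by \citet{FM12}, who build on \citet{BY96}, and it too restricts the probability of hyperplanes. The restriction is still present in the recent work of \citet{VY26} on a related class of estimators. For linear models, \citet{Smucler16} obtains consistency in probability under a weak condition on the design, by means of maximal inequalities for empirical processes.

Here we prove the theorem of \citet{VA23} with no VC theory, no margin $\tau$ and no separate step for the boundedness of the estimator. The starting point is that MT-estimators are Fisher consistent \emph{conditionally on the covariates}. The excess loss therefore has non-negative mean on every subspace of covariate values, and the observations on a hyperplane can be handled by induction on the dimension. Off the hyperplane, the loss is continuous in polar coordinates, at infinite as well as at finite radius. There we use the local covering argument of \citet{Wald49}, on a compactified parameter space as in \citet{KW56}. The contribution is the induction that joins these classical tools. A related idea, the description of points at infinity by successive directions, underlies the astral space of \citet{DST22}.

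Sections \ref{sec:MT} and \ref{sec:penalized} fix the notation for MT-estimators and for their penalized form. Section \ref{sec:asres} states the results and compares their assumptions with those of \citet{VA23}, and Section \ref{sec:conclusion} contains final comments. The proofs are in Appendix \ref{sec:proofs}.

\section{MT-estimators}
\label{sec:MT}
Let $(y,\x),(y_1,\x_1),(y_2,\x_2),\ldots$ be independent and identically distributed, where $y\in\R$ and $\x\in\R^{p+1}$ has first coordinate $1$. They follow a GLM with parameter $\bb_*$ when
\begin{equation}\label{eq:glm}
y\mid\x\sim F(\cdot,\mu,\phi),\qquad g(\mu)=\x^\top\bb_* .
\end{equation}
The link $g$ is a continuous increasing bijection from an open interval onto $\R$, and the scale $\phi$ is known. Expectation under $F(\cdot,\mu,\phi)$ is written $\E_\mu$. Conditional expectations given $\x$ are always computed from \eqref{eq:glm}, so they are defined for every value of $\x$.

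Fix a transformation $t:\R\to\R$ and a bounded loss $\rho$. The known constant by which \citet{VA23} standardize the residuals is absorbed into $\rho$. Put
\begin{equation}\label{eq:m}
Q(\mu,\gamma)=\E_\mu\,\rho(t(y)-\gamma),\qquad
m(\mu)=\arg\min_{\gamma\in\R}Q(\mu,\gamma),\qquad
s=m\circ g^{-1}.
\end{equation}
An MT-estimator is a minimizer of
\begin{equation*}
L_n(\bb)=\frac1n\sum_{i=1}^n\rho\bigl(t(y_i)-s(\x_i^\top\bb)\bigr),
\end{equation*}
and the corresponding risk is $L(\bb)=\E L_n(\bb)$.

\section{Penalized MT-estimators}
\label{sec:penalized}
Let $P_{\lambda,\alpha}:\R^{p+1}\to[0,\infty)$ be a penalty, and let $\lambda_n\ge0$ and $\alpha_n$ be tuning parameters, which may depend on the data in any way. A penalized MT-estimator $\hat\bb_n$ is a minimizer over $\R^{p+1}$ of
\begin{equation*}
\hat L_n(\bb)=L_n(\bb)+P_{\lambda_n,\alpha_n}(\bb).
\end{equation*}
Non-negativity of the penalty is implicit in \citet{VA23} and holds for all their examples: elastic net, bridge, SCAD, MCP and sign. For consistency, the only property of $\hat\bb_n$ that matters is the resulting inequality
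\begin{equation}\label{eq:basic}
L_n(\hat\bb_n)-L_n(\bb_*)\le P_{\lambda_n,\alpha_n}(\bb_*).
\end{equation}

\section{Asymptotic results}
\label{sec:asres}

\subsection{Consistency}
Let $\|\cdot\|$ be the Euclidean norm and $S$ the unit sphere of $\R^{p+1}$. We work under four assumptions.
\begin{itemize}
\item[H1] For each $\mu$ the minimizer in \eqref{eq:m} exists and is unique, and $m$ is strictly increasing.
\item[H2] $t$ is continuous, and $\mu\mapsto F(\cdot,\mu,\phi)$ is continuous for weak convergence.
\item[H3] $\rho$ is continuous, $0\le\rho\le1$, and $\rho(u)\to1$ as $|u|\to\infty$.
\item[H4] $\PP(\x^\top\uu\ne0)>0$ for every $\uu\in S$.
\end{itemize}

\begin{theorem}[Consistency]\label{teo:consistency}
Under H1--H4, if $P_{\lambda_n,\alpha_n}(\bb_*)\to0$ almost surely, then $\hat\bb_n\to\bb_*$ almost surely.
\end{theorem}

Theorem 1 of \citet{VA23} has the same conclusion and the same condition on the penalty, under their assumptions A1--A5, B1--B6 and B8. These imply H1--H4. Indeed, H1 is A2, H2 follows from A3 and A5, and H3 follows from B1, B2, B3 and B5. Their B8 reads
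\begin{equation*}
\inf_{\uu\in S}\PP(\x^\top\uu\neq0)>1-\tau,\qquad
\tau=\inf_{\uu\in S}\E\Bigl(\lim_{r\to\infty}\rho\bigl(t(y)-s(r\,\x^\top\uu)\bigr)\Bigr)-L(\bb_*),
\end{equation*}
and it implies H4 because $\tau\le1$. The variance bound A1, the stochastic ordering A4 and the conditions B4 and B6 on $\rho$ are not used.

\begin{remark}
Assumption H4 is necessary for identifiability: if $\x^\top\uu=0$ almost surely, then $\bb_*$ and $\bb_*+\uu$ give the same distribution to the data. It is strictly weaker than B8. Consider two balanced groups, $\x=(1,x_1)^\top$ with $x_1$ Bernoulli$(1/2)$, and let the true intercept be $0$. Then H4 holds. For $\uu=(0,1)^\top$, the two losses compared in $\tau$ coincide on $\{x_1=0\}$, so $\tau\le1/2$. Since $\PP(\x^\top\uu\ne0)=1/2$, B8 fails for every choice of $F$ and $\rho$.
\end{remark}

\subsection{Asymptotic distribution}
This subsection is a complement and plays no part in the proof of Theorem \ref{teo:consistency}. It needs smoothness of the loss and a first order expansion of the penalty.
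\begin{itemize}
\item[H5] The map $\bb\mapsto\rho(t(y)-s(\x^\top\bb))$ is twice continuously differentiable, with gradient $\boldsymbol\Psi(\bb)$ and Hessian $\mathbf J(\bb)$. For some $\eta>0$, $\E\sup_{\|\bb-\bb_*\|\le\eta}\|\mathbf J(\bb)\|<\infty$. The matrix $\mathbf A=\E\mathbf J(\bb_*)$ is non-singular and $\mathbf B=\E(\boldsymbol\Psi(\bb_*)\boldsymbol\Psi(\bb_*)^\top)$ is finite.
\item[H6] $P_{\lambda_n,\alpha_n}=\lambda_n\Pi$ for a fixed function $\Pi$, and $\Pi(\bb_*+\vv)=\Pi(\bb_*)+D(\vv)+o(\|\vv\|)$ as $\vv\to\mathbf 0$, where $D:\R^{p+1}\to\R$ is convex and positively homogeneous.
\end{itemize}
Assumption H5 is condition C4 of \citet{VA23}, together with the finiteness of $\mathbf B$, which is implicit there, and the smoothness of the loss. They obtain the latter from their C1--C3 by citing \citet{VY14}, whereas we assume it directly.

Assumption H6 holds for the three penalties in their Theorems 5 and 6. Let $d_j(w)=w\sign(\beta_{*j})$ if $\beta_{*j}\ne0$ and $d_j(w)=|w|$ otherwise, and let sums run over the penalized coordinates.
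\begin{itemize}
\item[(i)] For the elastic net, $\Pi(\bb)=\sum_j\{(1-\alpha)\beta_j^2/2+\alpha|\beta_j|\}$ with $0\le\alpha\le1$, and
$D(\w)=\sum_j\{(1-\alpha)\beta_{*j}w_j+\alpha d_j(w_j)\}$.
\item[(ii)] For the bridge with $\alpha>1$, $\Pi(\bb)=\sum_j|\beta_j|^\alpha$ and
$D(\w)=\alpha\sum_j\sign(\beta_{*j})|\beta_{*j}|^{\alpha-1}w_j$. (The factor $\alpha$ appears in the proof of their Theorem 5 but is missing from its statement.)
\item[(iii)] For the sign penalty with $\bb_*\ne\mathbf0$, $\Pi(\bb)=\|\bb\|_1/\|\bb\|$ and
$D(\w)=\sum_jd_j(w_j)/\|\bb_*\|-\|\bb_*\|_1\,\bb_*^\top\w/\|\bb_*\|^3$.
\end{itemize}

\begin{theorem}[Limit distribution]\label{teo:asdist}
Assume H1, H3, H5, H6 and $\hat\bb_n\xrightarrow{p}\bb_*$. Let $\nu_n>0$, possibly random, satisfy $\nu_n\xrightarrow{p}0$, $1/(\sqrt n\,\nu_n)\xrightarrow{p}\kappa$ and $\lambda_n/\nu_n\xrightarrow{p}b$ for finite constants $\kappa$ and $b$. Then, with $\boldsymbol\xi\sim N_{p+1}(\mathbf0,\mathbf B)$,
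\begin{equation*}
\frac{\hat\bb_n-\bb_*}{\nu_n}\xrightarrow{d}
\arg\min_{\w}\Bigl\{\kappa\,\boldsymbol\xi^\top\w+\tfrac12\w^\top\mathbf A\w+bD(\w)\Bigr\}.
\end{equation*}
\end{theorem}

\begin{remark}
When $\sqrt n\lambda_n\xrightarrow{p}b$, the choice $\nu_n=n^{-1/2}$ gives the limit in Theorem 5 of \citet{VA23}, which has the form found by \citet{KF00} for least squares. For $b=0$ it is $N_{p+1}(\mathbf0,\mathbf A^{-1}\mathbf B\mathbf A^{-1})$. When $\lambda_n\xrightarrow{p}0$ and $\sqrt n\lambda_n\xrightarrow{p}\infty$, the choice $\nu_n=\max(\lambda_n,n^{-1/2})$ gives $\kappa=0$, $b=1$ and the deterministic limit in their Theorem 6. No rate of convergence has to be established beforehand, and neither stochastic equicontinuity nor the argmax theorem of \citet{KP90} is needed.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
Under H1--H3, penalized MT-estimators with a vanishing penalty are strongly consistent whenever the parameter is identifiable. In particular, categorical covariates need no extra condition. The proof uses only three properties of the excess loss: it is bounded, it is continuous in the linear predictor on the extended real line, and its conditional mean is positive away from the true predictor. It therefore applies to any other loss with these properties. As in the theory of \citet{VA23}, the dimension $p$ is fixed throughout.

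\appendix

\section{Proofs}
\label{sec:proofs}
We write $\E_nf=n^{-1}\sum_{i=1}^nf(y_i,\x_i)$, and $\I_V$ for the indicator of $\{\x\in V\}$.

\subsection{Proof of the consistency result in Section \ref{sec:asres}}
Extend $\rho$ and the increasing function $s$ to $\Rbar=[-\infty,\infty]$ by their limits. Thus $\rho(\pm\infty)=1$, while $s(\pm\infty)$ may be finite or infinite. The excess loss caused by an error $e\in\Rbar$ in the linear predictor is
\begin{equation*}
h(y,\x,e)=\rho\bigl(t(y)-s(\x^\top\bb_*+e)\bigr)-\rho\bigl(t(y)-s(\x^\top\bb_*)\bigr).
\end{equation*}
Clearly $|h|\le1$ and $h(y,\x,0)=0$. The content of the first lemma is known from \citet{VY14}. We give a direct proof under H1--H3.

\begin{lemma}\label{lemma:scalar}
Under H1--H3, $h(y,\x,\cdot)$ is continuous on $\Rbar$, and $\E(h(y,\x,e)\mid\x)>0$ for every $\x$ and every $e\in\Rbar\setminus\{0\}$.
\end{lemma}

\begin{proof}
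For the first claim it suffices to show that $m$ is continuous. Let $\mu_k\to\mu$ monotonically, so that $m(\mu_k)$ has a finite limit $\gamma$ by H1. The function $Q$ is continuous in its first argument by H2 and H3. It is continuous in the second, uniformly in the first, because $\rho$ is uniformly continuous. Passing to the limit in $Q(\mu_k,m(\mu_k))\le Q(\mu_k,m(\mu))$ therefore gives $Q(\mu,\gamma)\le Q(\mu,m(\mu))$, and $\gamma=m(\mu)$ by H1.

For the second claim, put $\mu=g^{-1}(\x^\top\bb_*)$ and $\gamma=s(\x^\top\bb_*+e)$. The conditional mean equals $Q(\mu,\gamma)-Q(\mu,m(\mu))$, and $\gamma\ne m(\mu)$ because $s$ is strictly increasing. If $\gamma$ is finite, the difference is positive by H1. If $\gamma$ is infinite, then $Q(\mu,\gamma)=1\ge Q(\mu,m(\mu)+1)>Q(\mu,m(\mu))$.
\end{proof}

We now use polar coordinates $\bb=\bb_*+r\uu$ and allow $r=\infty$. For a linear subspace $V$ of $\R^{p+1}$, let $\Theta_V$ be the compact space $[0,\infty]\times(S\cap V)$. For $\theta=(r,\uu)$ define
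\begin{equation*}
h_\theta(y,\x)=h(y,\x,r\,\x^\top\uu),\qquad\text{with the convention }\infty\cdot0=0 .
\end{equation*}
By Lemma \ref{lemma:scalar},
\begin{equation}\label{eq:positive}
\E(h_\theta\mid\x)\ge0,\quad\text{with strict inequality when }r\,\x^\top\uu\ne0 .
\end{equation}

\begin{lemma}\label{lemma:induction}
Assume H1--H3. Let $V$ be a linear subspace, $K\subset\Theta_V$ a compact set and $c\in\R$. If $\E(h_\theta\I_V)>c$ for every $\theta\in K$, then
\begin{equation*}
\liminf_{n\to\infty}\ \inf_{\theta\in K}\E_n(h_\theta\I_V)>c\quad\text{a.s.}
\end{equation*}
\end{lemma}

\begin{proof}
We use induction on $\dim V$. If $V=\{\mathbf0\}$, then $K$ is empty and the infimum is $+\infty$. Otherwise fix $\theta=(r,\uu)\in K$ and let $W=\{\vv\in V:\vv^\top\uu=0\}$. Since $\uu\in V$, we have $\dim W=\dim V-1$.

\emph{Covariates in $W$.} Given $\theta'=(r',\uu')\in\Theta_V$, let $\vv$ be the orthogonal projection of $\uu'$ on $W$, so that $\x^\top\uu'=\x^\top\vv$ for $\x\in W$. If $\vv=\mathbf0$, then $h_{\theta'}\I_W=0$. If not, $h_{\theta'}\I_W=h_{\theta''}\I_W$ with $\theta''=(r'\|\vv\|,\vv/\|\vv\|)\in\Theta_W$. By \eqref{eq:positive}, the induction hypothesis applies to $W$, the compact set $\Theta_W$ and each of the constants $-1,-1/2,-1/3,\ldots$ Hence
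\begin{equation}\label{eq:onW}
\liminf_{n\to\infty}\ \inf_{\theta'\in\Theta_V}\E_n(h_{\theta'}\I_W)\ge0\quad\text{a.s.}
\end{equation}

\emph{Covariates in $V\setminus W$.} For an open neighborhood $U$ of $\theta$ in $\Theta_V$, put
\begin{equation*}
f_U=\inf_{\theta'\in U}h_{\theta'}\I_{V\setminus W}.
\end{equation*}
This function is measurable: $h_{(r',\uu')}$ is continuous in $(r',\uu')$ where $r'<\infty$, and tends to $h_{(\infty,\uu')}$ as $r'\to\infty$, so the infimum may be taken over a countable dense subset of $U$. If $\x\in V\setminus W$, then $\x^\top\uu\neq0$, so the map $(r',\uu')\mapsto r'\x^\top\uu'\in\Rbar$ is continuous at $\theta$, even if $r=\infty$. As $U$ shrinks to $\theta$, Lemma \ref{lemma:scalar} thus gives $f_U\to h_\theta\I_{V\setminus W}$ pointwise. This limit equals $h_\theta\I_V$, since $h_\theta=0$ for $\x\in W$. By bounded convergence we can fix $U$ with $\E f_U>c$.

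Adding the two parts,
\begin{equation*}
\inf_{\theta'\in U}\E_n(h_{\theta'}\I_V)\ \ge\ \E_nf_U+\inf_{\theta'\in\Theta_V}\E_n(h_{\theta'}\I_W).
\end{equation*}
By the strong law of large numbers and \eqref{eq:onW}, the lower limit of the right side is almost surely at least $\E f_U>c$. Finitely many such neighborhoods $U$ cover $K$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:consistency}]
Let $\epsilon>0$ and $K=[\epsilon,\infty]\times S$. By \eqref{eq:positive} and H4, $\E h_\theta>0$ for every $\theta\in K$. For finite $r$ we have $\E_nh_{(r,\uu)}=L_n(\bb_*+r\uu)-L_n(\bb_*)$, so Lemma \ref{lemma:induction} with $V=\R^{p+1}$ and $c=0$ gives
\begin{equation*}
\liminf_{n\to\infty}\ \inf_{\|\bb-\bb_*\|\ge\epsilon}\{L_n(\bb)-L_n(\bb_*)\}>0\quad\text{a.s.}
\end{equation*}
The right side of \eqref{eq:basic} tends to $0$ almost surely. Therefore, with probability one, $\|\hat\bb_n-\bb_*\|<\epsilon$ for all large $n$. Taking $\epsilon=1,1/2,1/3,\ldots$ completes the proof.
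\end{proof}

\subsection{Proof of the distributional result in Section \ref{sec:asres}}
We compare the estimator with the minimizer of a convex approximation to the objective function. This is a standard device; see \citet{HP93} and the proof of Theorem 5.23 in \citet{vdV98}.

\begin{proof}[Proof of Theorem \ref{teo:asdist}]
Conditioning on $\x$ shows that $\bb_*$ minimizes $L$, and H5 allows $L$ to be differentiated twice under the expectation near $\bb_*$. Hence $\E\boldsymbol\Psi(\bb_*)=\mathbf0$ and $\mathbf A$ is positive semidefinite. As $\mathbf A$ is non-singular, its smallest eigenvalue $\zeta$ is positive. By the central limit theorem and Slutsky's lemma, $\z_n=\nabla L_n(\bb_*)/\nu_n\xrightarrow{d}\kappa\boldsymbol\xi$.

The function $R(\z,\w)=\z^\top\w+\frac12\w^\top\mathbf A\w+bD(\w)$ is $\zeta$-strongly convex in $\w$. It therefore has a unique minimizer $T(\z)$, and
\begin{equation}\label{eq:convex}
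R(\z,\w)-R(\z,T(\z))\ge\tfrac\zeta2\|\w-T(\z)\|^2 .
\end{equation}
Adding \eqref{eq:convex} for the pairs $(\z,T(\z'))$ and $(\z',T(\z))$ gives
$\zeta\|T(\z')-T(\z)\|^2\le(\z-\z')^\top(T(\z')-T(\z))$. So $T$ is Lipschitz, and $T(\z_n)\xrightarrow{d}T(\kappa\boldsymbol\xi)$. In particular, $T(\z_n)=O_\PP(1)$.

For $0<\delta\le\eta$ let $\omega_\delta=\sup_{\|\bb-\bb_*\|\le\delta}\|\mathbf J(\bb)-\mathbf J(\bb_*)\|$. If $\|\vv\|\le\delta$, Taylor's formula gives
\begin{multline*}
\bigl|L_n(\bb_*+\vv)-L_n(\bb_*)-\nabla L_n(\bb_*)^\top\vv-\tfrac12\vv^\top\mathbf A\vv\bigr|\\
\le\|\vv\|^2\bigl\{\|\E_n\mathbf J(\bb_*)-\mathbf A\|+\E_n\omega_\delta\bigr\}.
\end{multline*}
The term in braces converges almost surely to $\E\omega_\delta$, which tends to $0$ with $\delta$ by dominated convergence. Combine this with H6 and the bound $|D(\w)|\le\|\w\|\max_S|D|$. For any random vectors $\w_n$ with $\nu_n\w_n\xrightarrow{p}\mathbf0$, we obtain
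\begin{equation}\label{eq:expansion}
\nu_n^{-2}\bigl\{\hat L_n(\bb_*+\nu_n\w_n)-\hat L_n(\bb_*)\bigr\}
=R(\z_n,\w_n)+o_\PP(1)\,(1+\|\w_n\|^2).
\end{equation}

Apply \eqref{eq:expansion} to $T(\z_n)$ and to $\hat\w_n=(\hat\bb_n-\bb_*)/\nu_n$, which minimizes its left side. Writing $\Delta_n=\|\hat\w_n-T(\z_n)\|$, and using \eqref{eq:convex} and $T(\z_n)=O_\PP(1)$, we get
\begin{equation*}
\tfrac\zeta2\Delta_n^2\le R(\z_n,\hat\w_n)-R(\z_n,T(\z_n))\le o_\PP(1)\,(1+\Delta_n^2).
\end{equation*}
Thus $\Delta_n\xrightarrow{p}0$, and $\hat\w_n\xrightarrow{d}T(\kappa\boldsymbol\xi)$.
\end{proof}

\end{document}
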